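# Ramp Limits and the Number of Scenarios in Joint Chance-Constrained Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—A joint chance constraint on wind utilization couples all $T$ periods of a unit commitment problem. The standard error bound for its sample average approximation (SAA) with $N$ scenarios has order $\sqrt{T/N}$. This bound ignores that power balance ties the committed wind to ramp-limited thermal units. We determine what the ramp limits are worth, for Gaussian forecast errors, independent scenarios and a given on/off pattern. If the ramping capability is fixed relative to the forecast error, the expected largest error in the estimated risk is $O(\log T/\sqrt N)$ for every temporal correlation. Independent periods attain this order when $N\ge T$. For Ornstein–Uhlenbeck errors on a fixed horizon, the exact order is $(\log\min\{T,N\})^{3/4}/\sqrt N$. In both models we give matching bounds for all $N$, $T$ and normalized ramp limits $L\ge1$. The logarithm also affects optimal solutions. For Ornstein–Uhlenbeck errors, a risk level below one half and $T\ge N^\gamma$ with $\gamma>1/3$, we construct convex one-generator instances whose SAA optimizers exceed the risk level by order $(\log N)^{3/4}/\sqrt N$, with probability tending to one.**

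***Index Terms*—Unit Commitment, Ramp Limits, Joint Chance Constraints, Sample Average Approximation, Sample Complexity.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $T,\ N$ | Numbers of periods ($T\ge2$) and of scenarios |
| $\beta,\ \epsilon$ | Required wind utilization and risk level |
| $Z$ | Standardized wind forecast error, in $\mathbb R^T$ |
| $x$ | Standardized schedule of committed wind |
| $A_x$ | The set $\{z\in\mathbb R^T: z\le x\}$ |
| $P,\ P_N$ | True and empirical laws of $Z$ |
| $F,\ F_N$ | $F(x)=P(A_x)$ and $F_N(x)=P_N(A_x)$ |
| $L$ | Normalized ramp limit, $1\le L\le\infty$ |
| $\mathbf 1$ | Vector of ones |
| $\phi,\ \Phi$ | Standard normal density and distribution function |
| $c,\ C$ | Positive constants that do not depend on $N,T,L$ |

## I. INTRODUCTION

Wind output varies within the hour, so there is good reason to schedule on a finer time grid. Each added period, however, adds a random inequality to any reliability requirement imposed over the whole day. If the number of scenarios must grow in proportion, a finer grid enlarges the stochastic program twice over.

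Wang, Guan and Wang [1] introduced a two-stage unit commitment model with a chance constraint on wind utilization. Their Policy 3 requires that, with high probability, the committed wind cover a given fraction of the available wind in all periods simultaneously. They solve the model by SAA and discuss its convergence for fixed $T$, building on [2]. The finite-sample bounds of Luedtke and Ahmed [3] and of Campi and Garatti [4] grow at least linearly with the number of random rows or decision variables. Vapnik–Chervonenkis theory gives a uniform error of order $\sqrt{T/N}$ [5]. Doerr [6] showed that this is sharp for independent coordinates and unrestricted thresholds when $N\ge T$.

Related questions have been studied for stochastic processes. Kuelbs and Zinn [7] consider the probability that a path stays below a barrier. They prove uniform consistency over compact families of barriers, and $\sqrt N$ rates under further restrictions. Zhou, Honnappa and Pasupathy [9] analyze SAA of expected costs over function spaces. De, Nadimpalli, O'Donnell and Servedio [8] approximate Gaussian suprema with a number of terms that is independent of the dimension, though doubly exponential in the inverse accuracy. These results do not give the order of the error for the schedules that a thermal fleet can follow.

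This paper asks how the ramping constraints of [1] affect the sampling error of its Policy 3. Ramp limits are usually regarded only as a cost. They also restrict how closely a schedule can fit the sampled scenarios, and we determine this effect up to constant factors for independent and for Ornstein–Uhlenbeck errors. A fixed ramp limit reduces the dependence on $T$ to a power of $\log T$. It does not restore the pure rate $N^{-1/2}$ uniformly in $T$.

The exponent $3/4$ in our results is the one found by Shor [10] and by Leighton and Shor [11] for random matchings in the plane. We use Talagrand's ellipsoid method [12] for the upper bounds, and we adapt Shor's multiscale construction for the lower bounds. The additional work consists of reducing whole wind paths to points in the plane, obtaining the dependence on the ramp limit and the grid, and passing from the worst schedule to the optimal one.

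Section II describes the model. Section III states the results, and Section IV compares the resulting scenario requirements. Section V concludes. The main proofs are in the appendices.

## II. MATHEMATICAL FORMULATION

### A. Problem Formulation

Divide a fixed horizon into $T$ periods. Unit $i$ has status $o_{it}\in\{0,1\}$ and output $q_{it}\in[LB_io_{it},UB_io_{it}]$. Power balance fixes the committed wind at $Q_t=D_t-\sum_iq_{it}$, where $D_t$ is the load. The objective is the generation cost plus an expected penalty, at price $\gamma_t$, on committed wind that is not available.

Let the total wind output be $w_t=m_t+\sigma_tZ_t$, where $Z$ is centered Gaussian with unit variances. With $x_t=(Q_t/\beta-m_t)/\sigma_t$, Policy 3 reads

$$\Pr(\beta w_t\le Q_t\ \text{for all }t)=F(x)\ge1-\epsilon. \tag{1}$$

We call $1-F(x)$ the *risk* of $x$. The SAA problem replaces $F$ by $F_N$ and the expected penalty by its sample mean. Scenarios are independent throughout this paper.

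### B. Schedules Allowed by the Ramp Limits

Suppose that unit $i$ can ramp by at most $R_i/T$ per period. Constraints (5), (10) and (11) of [1] force its output to equal $LB_i$ just after a start-up and just before a shut-down. Hence $q_{it}-LB_io_{it}$ changes by at most $R_i/T$ per period, even when the unit switches.

Suppose also that $|1/\sigma_{t+1}-1/\sigma_t|\le\ell_\sigma/T$. Then every feasible schedule has the form $x=x^0+f$, where $x^0$ depends only on the data and the on/off pattern, and

$$f\in X_L:=\{f\in\mathbb R^T:\ |f_{t+1}-f_t|\le L/T\ \text{ for all }t<T\}.$$

One may take

$$L=\max\Big\{1,\ \frac1\beta\Big(\frac{\sum_iR_i}{\min_t\sigma_t}+\ell_\sigma\sum_i(UB_i-LB_i)\Big)\Big\}. \tag{2}$$

No regularity of the load or the forecast is needed. Network and reserve constraints only remove schedules.

### C. Wind Models

We distinguish two cases and attach four parameters to each.

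*1) Case G (general):* The correlation matrix of $Z$ is arbitrary. Put

$$\alpha=\sqrt{2\log T}+2,\qquad K=\min\{T,N\},\qquad \Lambda=\min\{\alpha L,K\},\qquad H=K/\Lambda .$$

*2) Case M (Markov):* $\operatorname{Cov}(Z_s,Z_t)=e^{-\kappa|s-t|/T}$ for a fixed $\kappa>0$. This is a stationary Ornstein–Uhlenbeck process observed on the grid. Put

$$\alpha=1,\qquad K=\min\{T,N^{2/3}\},\qquad \Lambda=\min\{L,\sqrt K\},\qquad H=K/\Lambda^2 .$$

In both cases define

$$\rho=\sqrt{\Lambda/N}\,(1+\log H)^{3/4}. \tag{3}$$

Constants are absolute in Case G and may depend on $\kappa$ in Case M.

## III. SAMPLE AVERAGE APPROXIMATION

### A. Error of the Sampled Constraint

Let

$$\Delta=\sup_{x^0}\,E\sup_{f\in X_L}|F_N-F|(x^0+f),\qquad \Delta^+=E\sup_{f\in X_L}(F_N-F)(f).$$

Clearly $\Delta^+\le\Delta$. The quantity $\Delta^+$ measures the unsafe error, in which a schedule appears more reliable than it is.

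**Proposition 1:** *For all $N\ge1$, $T\ge2$ and $1\le L\le\infty$, the following hold.*

*(i) In Cases G and M, $\Delta\le C\rho$.*

*(ii) In Case G with independent periods, and in Case M, $\Delta^+\ge c\rho$.*

*Proof:* See Appendices A and B. ∎

### B. Solution Validation

**Corollary 1:** *Suppose that at most $M$ on/off patterns are admissible, and let $L$ be given by (2). With probability at least $1-\tau$, every schedule allowed by the operating constraints satisfies*

$$|F_N(x)-F(x)|\le\delta:=C\rho+\sqrt{\frac{\log(M/\tau)}{2N}} .$$

*On this event, every feasible solution of the SAA problem at risk level $\epsilon-\delta$ satisfies (1).*

*Proof:* Changing one scenario changes the supremum for a given pattern by at most $1/N$. Apply the bounded differences inequality, Proposition 1(i), and a union bound over the patterns. ∎

If units switch only on the hour, $M$ stays bounded as the dispatch grid is refined.

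### C. Error of the Optimal Solution

An optimizer need not choose the schedule with the largest sampling error. The next result shows that it can do as badly, up to a constant, even when the objective is convex.

**Proposition 2:** *Consider Case M with fixed $\epsilon\in(0,1/2)$ and $\beta\in(0,1)$. Put*

$$K'=\min\{TN^{-1/3},N^{1/3}\},\qquad \Lambda'=\min\{L,K'\},\qquad \rho'=\sqrt{\Lambda'/N}\,\big(1+\log(K'/\Lambda')\big)^{3/4}.$$

*For each $T$ and $L$ there is an instance with one generator, normalized ramp limit $L$ and a convex objective, with the following property. If $N\to\infty$ and $T/N^{1/3}\to\infty$, with $L$ varying arbitrarily, then with probability tending to one every optimal solution of the SAA problem has risk at least $\epsilon+c\rho'$. The constant depends only on $\kappa,\epsilon,\beta$.*

*Proof:* See Appendix C. ∎

If $T\ge N^{2/3}$, then $\rho'\asymp\rho$ for every $L$. If $L$ is fixed and $T\ge N^\gamma$ with $\gamma>1/3$, then $\rho'\asymp\rho\asymp(\log N)^{3/4}/\sqrt N$. In these ranges Corollary 1 is therefore sharp for optimal solutions.

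## IV. COMPARISON OF SCENARIO REQUIREMENTS

Table I lists the two extremes of (3) for $N\ge2$. Constants in the middle column depend on $L$.

**TABLE I. Exact Order of $\Delta$ and $\Delta^+$**

| Forecast errors | Fixed ramp limit | No ramp limit |
|---|---|---|
| Independent periods, $N\ge T$ | $\log T/\sqrt N$ | $\sqrt{T/N}$ |
| Ornstein–Uhlenbeck | $(\log\min\{T,N\})^{3/4}/\sqrt N$ | $\min\{T^{1/4}N^{-1/2},N^{-1/3}\}$ |

With a fixed ramp limit and a given on/off pattern, $O(\delta^{-2}\log^2T)$ scenarios give expected error $\delta$ under any Gaussian correlation. The standard bound asks for order $\delta^{-2}T$. In Case M, $O(\delta^{-2}\log^{3/2}(1/\delta))$ scenarios suffice however fine the grid is, and this order cannot be improved uniformly in $T$.

Formula (3) also shows when the benefit disappears. Relative to $L=\infty$, the error is multiplied by a factor of order $H^{-1/2}(1+\log H)^{3/4}$ for independent periods and $H^{-1/4}(1+\log H)^{3/4}$ in Case M. A flexible fleet on a coarse grid has $H=1$ and gains nothing in order. These comparisons are analytical, and the constants have not been optimized.

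## V. CONCLUSION

Ramp limits control the overfitting of a sampled joint chance constraint. We found the order of the uniform error as a function of the sample size, the time grid and the ramp limit, for independent and for Ornstein–Uhlenbeck Gaussian errors. The first model is the worst among Gaussian correlations, up to a constant. In the second, optimal solutions can attain this order on sufficiently fine grids. We have not determined the exact error of optimal solutions on coarser grids, and we have not treated the Latin hypercube sampling used in [1].

## APPENDIX A: PROOF OF PROPOSITION 1(i)

In this appendix $k$ ranges over $1,2,4,\dots$. A pair of sets $(I,O)$ is a *bracket* for $x$ if $I\subset A_x\subset O$. Its *gap* is $P(O\setminus I)$. A Borel set $U$ is a *down-set* if $z\in U$ and $z'\le z$ imply $z'\in U$.

### A. Preliminaries

In Case M, put $\lambda=e^{-\kappa/T}$ and $s^2=(1-\lambda^2)/\lambda\asymp1/T$. Let $\nu$ be the measure on $\mathbb R^T$ under which $z_1$ has Lebesgue measure and the increments are independent $N(0,s^2)$. It is invariant under time reversal and under adding multiples of $\mathbf 1$. Expanding the Gaussian transition densities gives

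$$p(z):=\frac{dP}{d\nu}=\frac{\lambda^{-(T-1)/2}}{\sqrt{2\pi}}e^{-q(z)},\qquad q(z)=\frac{z_1^2+z_T^2+(1-\lambda)\sum_{1<t<T}z_t^2}{2(1+\lambda)} .$$

Since $q(\mathbf 1)\le C$, the derivative of $q$ in the direction $\mathbf 1$ is at most $C\sqrt q$ in absolute value. Hence

$$p\le C,\qquad |p(z+u\mathbf 1)-p(z)|\le C|u|. \tag{4}$$

A down-set meets each line parallel to $\mathbf 1$ in a half-line, possibly empty or full. Therefore

$$\nu\big((U+a\mathbf 1)\setminus U\big)\le a\qquad(a>0). \tag{5}$$

In both cases we thus have

$$F(x+a\mathbf 1)-F(x)\le C\alpha a\qquad(x\in\mathbb R^T,\ a>0). \tag{6}$$

In Case G, this is Nazarov's inequality [13], which holds with $C=1$.

The first lemma is a form of chaining with brackets [5], [15].

**Lemma 1:** *Suppose that for each $k\le k_1$ there is a family of at most $e^{Bk}$ pairs which contains, for each $x\in\mathcal X$, a bracket with gap at most $\delta_k(x)$. Then*

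$$E\sup_{\mathcal X}|F_N-F|\le C_B\Big[N^{-1/2}+\frac{k_1}N+\sup_{x}\Big(\delta_{k_1}(x)+\sum_{k\le k_1}\sqrt{k\delta_k(x)/N}\Big)\Big].$$

*Proof:* Let $y\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-y}$ we have

$$|(P_N-P)(1_U-1_V)|\le C_B\Big(\sqrt{ykP(U\triangle V)/N}+yk/N\Big)$$

for all $k\le k_1$ and all $U,V$ that are empty or occur in the families at levels $k$ and $k/2$. The outer sets chosen for $x$ satisfy $P(O_k\triangle O_{k/2})\le\delta_k(x)+\delta_{k/2}(x)$. Telescope from the empty set to $O_{k_1}$, and use $F_N(x)-F(x)\le(P_N-P)(O_{k_1})+\delta_{k_1}(x)$. The inner sets bound the opposite deviation. Finally, integrate over $y$. ∎

We will need to discretize vertical shifts. Let $I=A_y$, and let $O\supset I$ be a down-set. Choose $\lceil e^k\rceil+1$ shifts, including $\pm\infty$, that divide the range of $u\mapsto P(I+u\mathbf 1)$ into equal parts. If $I+u\mathbf 1\subset A_x\subset O+u'\mathbf 1$ with $u\le u'$, round $u$ down and $u'$ up to these shifts. This gives a bracket, from a family of at most $e^{Ck}$ pairs, whose gap is at most

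$$\sup_vP\big((O\setminus I)+v\mathbf 1\big)+C\alpha(u'-u)+2e^{-k}. \tag{7}$$

### B. Brackets from the Ramp Limit

**Lemma 2:** *Fix $x^0$ and $L<\infty$. For each $k$ there is a family of at most $e^{Ck}$ pairs in which $x^0+f$, for each $f\in X_L$, has a bracket with gap at most $d_k(f)+2e^{-k}$. Here*

$$\sum_k\big(k\,d_k(f)\big)^2\le C(\alpha L)^2,\qquad d_k(f)\le C\alpha LT/k^2\quad(k>T).$$

*Proof:* We use two published facts. First, the Hilbert ball $\mathcal B=\{f:f(0)=0,\ \int_0^1(f')^2\le1\}$ can be covered by $2^k$ sup-norm balls of radius $C/k$ [14]. Second, if a Hilbert ball has such covers in some norm, then there are sets $\mathcal N_k$ with $|\mathcal N_k|\le2^k$ such that

$$\sup_{f\in\mathcal B}\sum_k\big(k\operatorname{dist}(f,\mathcal N_k)\big)^2\le C .$$

This is Talagrand's ellipsoid theorem for 2-convex balls [12, Sec. 4.1].

Apply these facts to the piecewise linear interpolant of $(f-f_1\mathbf 1)/L$. For $k>T$, enlarge the net by rounding each $f_t-f_1$ down to a multiple of $LT/k^2$. This adds at most $(2(k/T)^2+3)^T\le e^{Ck}$ vectors. For each net vector $\tilde f$, apply (7) with $I=O=A_{x^0+\tilde f}$. ∎

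### C. Brackets from the Markov Property

When $L$ is large, Case M requires a separate estimate at coarse scales.

**Lemma 3:** *Let $U$ be a down-set and $\theta>0$. Let $\tau\in\{1,\dots,T,\infty\}$ be a stopping time of the coordinates, and let $\ell\in\{0,\dots,T-\tau\}$ be determined by $z_1,\dots,z_\tau$. Suppose that every $z\in\mathcal E:=U\cap\{\tau<\infty\}$ has $z_{\tau+j}<z_\tau-\theta\ell$ for some $0\le j\le\ell$. Then $\nu(\mathcal E)\le s^2/\theta$.*

*Proof:* Let $j^*$ be the first such $j$, or $\ell$ if there is none. For $a>0$, let $\Psi$ add $a/\ell$ to each of the $j^*$ increments after time $\tau$. It leaves $z$ unchanged if $\tau=\infty$ or $\ell=0$.

The amount added to $z_t$ depends only on $z_1,\dots,z_{t-1}$. So $\Psi$ is a bijection that preserves Lebesgue measure. It also preserves $z_1$ and $\tau$, and $\Psi z\le z+a\mathbf 1$. Consequently

$$\Psi(\mathcal E)\subset\mathcal E\cup\big((U+a\mathbf 1)\setminus U\big).$$

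On $\mathcal E$ we have $\ell\ge1$, and $\Psi$ multiplies the density of $\nu$ by

$$\exp\Big(\frac{a(z_\tau-z_{\tau+j^*})}{\ell s^2}-\frac{a^2j^*}{2\ell^2s^2}\Big)\ge\exp\Big(\frac{a\theta-a^2/2}{s^2}\Big).$$

Put $\mathcal E_R=\mathcal E\cap\{|z_1|\le R\}$, which has finite measure. By (5),

$$\nu(\mathcal E_R)\big(e^{(a\theta-a^2/2)/s^2}-1\big)\le a .$$

Let $a\downarrow0$ and then $R\to\infty$. ∎

**Lemma 4:** *In Case M, for each $k$ there is a family of at most $e^{Ck}$ pairs in which every $x\in\mathbb R^T$ has a bracket with gap at most $C\delta$, where $\delta=k^{-1/2}\min\{1,T/k\}^{3/2}$.*

*Proof:* Put $\theta=s^2/\delta$ and $m=\max\{1,\lfloor\delta^2/s^2\rfloor\}$, so that $\theta(m-1)\le\delta$. Divide the periods into consecutive blocks of length $m$, the last possibly shorter. Let $t_B$ be the first period of block $B$.

Define $y_t=\min_j(x_j+\theta|t-j|)$. Then $y\le x$, the vector $y$ is $\theta$-Lipschitz, and every minimizing index $j$ has $y_j=x_j$. Mark each block containing an index with $y_j=x_j$. Let $u_B$ be the least element of $y_1+\delta\mathbb Z$ that is at least $y_{t_B}+\delta$. Set

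$$O=\{z:\min_{t\in B}z_t\le u_B\text{ for all marked }B\},\qquad \bar y_t=\min_{B\text{ marked}}(u_B+\theta|t-t_B|),$$

and $I=A_{\bar y-4\delta\mathbf 1}$.

If $j\in B$ and $y_j=x_j$, then $x_j\le u_B\le x_j+3\delta$. The first inequality gives $A_x\subset O$. The second gives $\bar y\le y+4\delta\mathbf 1$, and hence $I\subset A_x$.

To bound the gap, define the down-sets

$$U_1=\{z:z_t\le u_B+\delta+\theta(t_B-t)\text{ for all marked }B\text{ and }t\le t_B\},$$
$$U_2=\{z:z_t\le u_B+\delta+\theta(t-t_B)\text{ for all marked }B\text{ and }t\ge t_B\}.$$

Let $\tau$ be the first time an inequality of $U_1$ fails. Take the first block $B$ for which it fails, and put $\ell=\max B-\tau$. Then $z_\tau-\theta\ell>u_B$, while a path in $O$ is at most $u_B$ somewhere in $B$. Lemma 3 gives $\nu(O\setminus U_1)\le\delta$.

A path in $U_1$ has $z_{t_B}\le u_B+\delta$ for all marked $B$. Lemma 3 in reversed time, with $\ell$ the distance back to $t_B$, gives $\nu(U_1\setminus U_2)\le\delta$. Since $U_1\cap U_2=A_{\bar y+\delta\mathbf 1}$, (5) yields $\nu(O\setminus I)\le7\delta$. By (4), every vertical translate of $O\setminus I$ has probability at most $C\delta$.

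Up to translation by $y_1\mathbf 1$, the pair $(I,O)$ is determined by the marks and the integers $(u_B-y_1)/\delta$. The first integer is 1, and consecutive ones differ by at most $1+\max\{1,s^2/\delta^2\}$. The logarithm of the number of pairs is therefore at most

$$C\lceil T/m\rceil\log(2+s/\delta)\le Ck .$$

Indeed, for $k\le T$ we have $\lceil T/m\rceil\le Ck$ and $s/\delta\le C$. For $k>T$ we have $s/\delta\le C(k/T)^2$. Now apply (7), noting that $e^{-k}\le C\delta$. ∎

### D. Completion of the Proof

Put $k_0=K/H$, which is $\Lambda$ in Case G and $\Lambda^2$ in Case M. Let $k_1$ be the least power of two exceeding $\sqrt{N\Lambda}$. Then $k_1>k_0$ and $\min\{T,k_1\}\le2K$.

Suppose first that $\Lambda=\alpha L$. We split the sum in Lemma 1 into three ranges.

1. For $k\le k_0$, use the trivial bracket in Case G and Lemma 4 in Case M. These levels give $\sum\sqrt{k\delta_k}\le C\sqrt\Lambda$.

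2. For $k_0<k\le\min\{T,k_1\}$, use Lemma 2. There are $n\le C(1+\log H)$ such levels. By Hölder's inequality,
$$\sum\sqrt{kd_k}\le n^{3/4}\Big(\sum(kd_k)^2\Big)^{1/4}\le C\sqrt\Lambda\,(1+\log H)^{3/4}.$$

3. For $k>T$, Lemma 2 gives $\sum\sqrt{kd_k}\le C\sum_{k>T}\sqrt{\Lambda T/k}\le C\sqrt\Lambda$.

The terms $e^{-k}$ contribute a constant. Moreover, $\delta_{k_1}\le C\Lambda/k_1\le C\sqrt{\Lambda/N}$ and $k_1/N\le2\sqrt{\Lambda/N}$. Lemma 1 gives $\Delta\le C\rho$.

Suppose next that $\Lambda<\alpha L$, so that $H=1$. In Case G, lower orthants have Vapnik–Chervonenkis dimension $T$, so $\Delta\le C\min\{1,\sqrt{T/N}\}=C\rho$ [5]. In Case M, use Lemma 4 at every level. Then

$$\sum_{k\le k_1}\sqrt{k\delta_k}\le C\min\{T,k_1\}^{1/4}\le C\sqrt\Lambda,\qquad \delta_{k_1}\le C\frac{\sqrt{\min\{T,k_1\}}}{k_1}\le \frac{C\Lambda}{k_1},$$

and Lemma 1 applies again. ∎

## APPENDIX B: PROOF OF PROPOSITION 1(ii)

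Assume $T\ge80$ until the last step. Call $t$ a *middle period* if $T/4\le t\le3T/4$. Fix a slope $\theta>0$ and an integer $1\le W\le T/10$, and put $a=\theta W$.

### A. Reduction to Points in the Plane

Say that $z$ is *peaked at* $(t,u)$ if $z_t=u$ and

$$z_j\le u-\theta\min\{|j-t|,2W\}\qquad\text{for all }j\ne t .$$

A path has at most one peak. If $f$ is $\theta$-Lipschitz and $0\le f\le2a$, then a path peaked at $(t,u)$ satisfies

$$z\in A_{b\mathbf 1+f}\iff u\le b+f_t. \tag{8}$$

Let $g_t(u)$ be the density in $u$ of the probability of a peak at $(t,u)$. Let $h_t(u)=\partial_tF(u\mathbf 1)$, the corresponding density for $Z_t=u=\max_jZ_j$.

**Lemma 5:** *In Case M there are weights $\omega_t\ge0$ with sum 1, and with $\omega_t\le C/T$ in middle periods, such that*

$$h_t(u)\le C\omega_t,\qquad |h_t(u)-h_t(u')|\le C\omega_t|u-u'|. \tag{9}$$

*For middle $t$ and $0\le u\le R$, with $\chi=\theta\sqrt{TW}$,*

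$$h_t(u)\ge c_R/T,\qquad 0\le h_t(u)-g_t(u)\le C(\chi+\chi^2)/T. \tag{10}$$

*Proof:* Let $S_j$ be a random walk from zero with $N(0,s^2)$ steps. By Sparre Andersen's theorem [16, Ch. XII],

$$\pi_n:=\Pr(S_1,\dots,S_n\ge0)=\binom{2n}n4^{-n}\le C/\sqrt{n+1}.$$

Under $\nu$, given $z_t=u$, the values $u-z_j$ on the two sides of $t$ form independent copies of this walk. Thus (4) gives (9) with $\omega_t=\pi_{t-1}\pi_{T-t}$. These weights sum to one because the walk has a unique maximum almost surely.

Under $P$, given $Z_t=u$, the two sides are independent autoregressions of the form $\lambda^j(u+\sum_{i\le j}\lambda^{-i}\xi_i)$, with independent $\xi_i\sim N(0,1-\lambda^2)$. For $u\ge0$, such a sequence stays at or below $u$ if all its partial sums are nonpositive. These sums are values of a Brownian motion at times in an interval $[c/T,C]$. By the arcsine law, the Brownian motion is negative throughout that interval with probability at least $c/\sqrt T$. Hence $h_t(u)\ge c\,\phi(u)/T$.

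For the last bound, let $n$ be $t-1$ or $T-t$, and put $m=\min\{2W,n\}$. Let $\mathcal P=\{S_1,\dots,S_n\ge0\}$. Shifting the first $m$ steps by $\theta$ gives

$$\Pi(\theta):=\Pr\big(S_j\ge\theta\min\{j,m\}\text{ for all }j\le n\big)=E\big[e^{-\theta S_m/s^2-m\theta^2/(2s^2)};\mathcal P\big].$$

Since $e^{-y}\ge1-y$,

$$\pi_n-\Pi(\theta)\le-\theta\,\Pi'(0)+\frac{m\theta^2\pi_n}{2s^2}.$$

By cyclic symmetry, a walk conditioned on $S_j=0$ is nonnegative up to time $j$ with probability $1/j$. Differentiating the orthant probability therefore gives

$$-\Pi'(0)=\sum_{j=1}^n\frac{\min\{j,m\}\,\pi_{n-j}}{j\,s\sqrt{2\pi j}}\le\frac Cs\sqrt{\frac mn},$$

where the bound follows by splitting the sum at $n/2$. Thus $\pi_n-\Pi(\theta)\le C(\chi+\chi^2)/\sqrt T$.

A path with its maximum at $t$ fails to be peaked only if it fails on one of the two sides. Multiply the last bound by $\pi_{T-1-n}\le C/\sqrt T$ for the other side, and use $p\le C$. ∎

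### B. Construction of a Schedule

Starting at $\lceil T/4\rceil$, lay out $\lfloor T/(4W)\rfloor+2$ consecutive *cells* of length $W$. They lie in the middle periods. Let $f^0$ rise linearly from $0$ to $a$ on the first cell and fall back on the last. It equals $a$ on the inner cells and zero outside all cells. There are at least $T/(8W)$ inner cells.

Draw a Poisson number of scenarios with mean $N$. Let $\mathcal M(B)$ be the number of them in $B$, minus $NP(B)$.

**Lemma 6:** *Let $r\ge1$ be an integer such that $8^r$ divides $W$. Suppose that $g_t(u)\ge g_0/T$ for all middle $t$ and all $u\in[b,b+2a]$, and that*

$$Ng_0\theta W^2/T\ge\mu_0\sqrt r\,64^r \tag{11}$$

*for some $\mu_0>0$. Then there is a random $\theta$-Lipschitz vector $f$ with $0\le f\le2a$ and $Ef=f^0$ such that*

$$E\,\mathcal M(B_f)\ge c(\mu_0)\,r^{3/4}\sqrt{Ng_0\theta T}. \tag{12}$$

*Here $B_f$ may be either $A_{b\mathbf 1+f}$ or the set of paths peaked at some $(t,u)$ with $b<u\le b+f_t$. The vector $f$ equals $f^0$ outside the inner cells. On each inner cell it depends only on the peaks in that cell and on independent randomization.*

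*Proof:* Put $\eta=1/(4\sqrt r)$, and measure heights from $b$. The *lens* of a line segment consists of the points $(t,u)$ above or below it, with $t$ an integer, whose vertical distance from it is at most $\eta\theta$ times the distance from $t$ to the nearer end. Its *core* is defined in the same way from the middle quarter of the segment, with strict inequality. For a segment of length $\ell$ divisible by 8, the vertical sections of the core have total length $2\eta\theta(\ell/8)^2$.

Begin with the flat segment of $f^0$ on each inner cell, and perform $r$ rounds. A segment is *active* if its slope is at most $\theta/2$ in absolute value. In each round, treat every active segment as follows.

1. Count the peaks $Y$ in its core. Draw an independent Poisson variable $Y'$ whose mean $\mu$ is $N$ times the probability of a peak in that core.
2. Choose the sign $+$ if $Y>Y'$ and $-$ if $Y<Y'$. Break ties with a fair coin.
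3. Add, with this sign, a tent of slope $2\eta\theta$ supported on the middle quarter.

Then split every segment, active or not, into eight equal pieces.

*Geometry.* Consider the piece on the rising side of an upward tent. At horizontal distance $i$ from the foot of the tent, its lens lies between heights $i\eta\theta$ and $3i\eta\theta$ above the parent segment. The core reaches height $i\eta\theta$ there, and the parent lens reaches $(3\ell/8+i)\eta\theta$. The other tent pieces are symmetric, and the remaining six pieces lie on the parent segment outside the middle quarter.

Thus the new lenses lie in the parent lens and avoid the inspected core. By induction, all inspected cores are disjoint. The final graph lies above each $+$ core and below each $-$ core. Also $0\le f\le2a$, and all slopes are at most $\theta/2+2\eta\theta\le\theta$ in absolute value.

*Number of active segments.* Fix the signs, and follow the slope at a uniformly chosen point of a cell. It is a martingale over the rounds, with increments of variance at most $\eta^2\theta^2$. Its second moment is therefore at most $\theta^2/16$. So at least three quarters of the segments are active in every round.

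*Gain.* The cores are disjoint, so each new count $Y$ is Poisson with mean $\mu$ given the past. Each sign is therefore fair, which gives $Ef=f^0$. By symmetry and a comparison of second and fourth moments,

$$E[(Y-\mu)1_{\{+\}}]=\tfrac14E|Y-Y'|\ge c\min\{\mu,\sqrt\mu\}.$$

In round $j=0,\dots,r-1$ we have $\mu\ge2Ng_0\eta\theta W^2\,64^{-j-1}/T\ge\mu_0/2$. There are at least $c\,8^jT/W$ active segments. Each round therefore gains at least $c(\mu_0)\sqrt{Ng_0\eta\theta T}$ in expectation.

By (8), the part of $B_f$ represented by the inspected cores is exactly the union of the $+$ cores. Each of the finitely many sign histories is determined by the counts in its own cores and by the auxiliary variables. Given that history, the rest of $B_f$ is a fixed set on which $\mathcal M$ has mean zero. Summing over the rounds proves (12), since $r\sqrt\eta=r^{3/4}/2$. ∎

### C. Choice of Parameters

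Recall that $k_0=K/H$. Let $W$ be the least power of 8 that is at least $\max\{8,T/(100k_0)\}$, and put

$$r=\max\{1,\lfloor\tfrac14\log_8H\rfloor\}. \tag{13}$$

Then $W\le\min\{T/10,\,8T/k_0\}$, and $8^r$ divides $W$. Also $r\ge c(1+\log H)$ and $\sqrt r\,64^r\le CH$. Take $\theta=\zeta\Lambda/(\alpha T)\le L/T$, where $\zeta$ is a small constant.

*Independent periods.* Choose $b$ with $1-\Phi(b)=1/T$. Then $b\asymp\alpha$, $\phi(b)\asymp\alpha/T$ and $a\le8\zeta/\alpha$. For small $\zeta$, we have $1-\Phi(b-2a)\le2/T$. Thus, for $u\in[b,b+2a]$,

$$g_t(u)\ge\phi(b+2a)\,\Phi(b-2a)^{T-1}\ge c\alpha/T .$$

With $g_0=c\alpha$, the left side of (11) is at least $cN/\Lambda\ge cH$.

*Case M.* Take $b=0$. Now $a\le8\zeta$ and $\chi\le\sqrt8\,\zeta$. For small $\zeta$, (10) allows $g_0=c$. The left side of (11) is at least $cN/\Lambda^3\ge cH$.

In both cases Lemma 6 gives $E\mathcal M(A_{b\mathbf 1+f})\ge cN\rho$, with $b\mathbf 1+f\in X_L$. Take the Poisson sample and the sample of size $N$ from the same infinite sequence. Their sizes differ by at most $\sqrt N$ in expectation, so

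$$\Delta^+\ge c\rho-N^{-1/2}.$$

The supremum defining $\Delta^+$ is nonnegative, as is seen by letting a constant schedule tend to infinity. A constant schedule with $F(x)=1/2$ therefore gives $\Delta^+\ge cN^{-1/2}$. Together these two bounds give $\Delta^+\ge c\rho$. For $T<80$, the second bound alone suffices. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

### A. The Instance

Choose $b^*$ with $F(b^*\mathbf 1)=1-\epsilon$. Then $0<\Phi^{-1}(1-\epsilon)\le b^*\le C$, because the Ornstein–Uhlenbeck process has a finite maximum on the horizon. Put $v=\nabla F(b^*\mathbf 1)$, so that $v_t=h_t(b^*)$. Lemma 5 shows that $\bar v=\sum_tv_t$ lies between two positive constants for $T\ge80$.

Take one bus, a constant load and $m_t=\sigma_t=1$. Take one unit, kept on by the reserve constraint, with fuel price $1/T$ and ramp limit $\beta L/T$ per period. Choose its output range so that the schedules are exactly the $x\in X_L$ with $\|x-b^*\mathbf 1\|_\infty\le1$. Up to a constant, the objective is

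$$J(x)=\sum_t\Big[-\frac{\beta x_t}T+\gamma_tE\big(\beta x_t-(1-\beta)-Z_t\big)_+\Big].$$

Set $\gamma_t=(v_t+\beta/T)/\big(\beta\,\Phi(\beta b^*-1+\beta)\big)$. Then $\nabla J(b^*\mathbf 1)=v$ and $\sum_t\gamma_t\le C$. Hence

$$0\le J(x)-J(b^*\mathbf 1)-v\cdot(x-b^*\mathbf 1)\le C\|x-b^*\mathbf 1\|_\infty^2. \tag{14}$$

Let $J_N$ be the sampled objective, and let $\Phi_{N,t}$ be the empirical distribution function of $Z_t$. Then

$$E\sup_x|J_N-J|\le\sum_t\gamma_t\,E\int|\Phi_{N,t}-\Phi|\le CN^{-1/2}. \tag{15}$$

### B. A Cheap Schedule Accepted by the Sample

Let $\zeta\le1/8$ be a small constant, and put

$$L_0=\min\{L,\zeta^2K'\},\qquad H_0=\zeta^2K'/L_0,\qquad \theta=L_0/T .$$

Since $K'\to\infty$, we may assume $L_0\ge1$. Let $W$ be the least power of 8 with $a=\theta W\ge\zeta N^{-1/3}$. Define $r$ by (13) with $H_0$ in place of $H$. For large $N$,

$$8H_0\le W\le T/10,\qquad a\le8\zeta N^{-1/3},\qquad \frac{N\theta W^2}T=\frac{Na^2}{L_0}\ge H_0,\qquad \chi=\sqrt{aL_0}\le\sqrt8\,\zeta^{3/2}.$$

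For small $\zeta$, Lemmas 5 and 6 apply to any base level $b\in[0,b^*]$, with constants independent of $\zeta$. The right side of (12) is at least $NG$, where

$$G=c_1r^{3/4}\sqrt{L_0/N}$$

and $c_1$ does not depend on $\zeta$. We have $G\le Ca$ and

$$a^2\le a\chi\le(8\zeta)^{3/2}\sqrt{L_0/N}\le C\zeta^{3/2}G. \tag{16}$$

Once $\zeta$ is fixed, we also have $G\ge c\rho'$ and $\sqrt N\,G\ge c(\log K')^{3/4}\to\infty$.

Choose $b$ by the equation

$$\bar v\,(b^*-b)=v\cdot f^0+G/2 .$$

Then $0\le b^*-b\le Ca$, so $b\ge0$ for large $N$. Take $f$ from Lemma 6 and set $x=b\mathbf 1+f$. For large $N$ this is an admissible schedule, and $E[v\cdot(x-b^*\mathbf 1)]=-G/2$.

Let $B_f$ be the second set described in Lemma 6. It is disjoint from $A_{b\mathbf 1}$, and both sets lie in $A_x$. By (9) and (10),

$$F(b\mathbf 1)\ge1-\epsilon-\bar v\,(b^*-b)-Ca^2,\qquad P(B_f)\ge v\cdot f-Ca(a+\chi).$$

Let $V$ count the Poisson scenarios in $A_{b\mathbf 1}\cup B_f$. By (12) and (16), for $\zeta$ sufficiently small,

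$$EV/N\ge1-\epsilon+G/2-C(a^2+a\chi)\ge1-\epsilon+G/4 .$$

The count in $B_f$ is a sum of independent contributions from at most $T/W$ cells. Each is bounded by a Poisson variable of mean at most $CNaW/T$. The count in $A_{b\mathbf 1}$ has variance at most $N$. Since $W/T=a/L_0$,

$$\operatorname{Var}V\le C\big(N+Na+N^2a^3/L_0\big)\le CN .$$

Likewise, $\operatorname{Var}(v\cdot f)\le(T/W)(CaW/T)^2\le C/N$. Passing to exactly $N$ scenarios changes any count by $O_P(\sqrt N)$. Because $\sqrt N\,G\to\infty$, with probability tending to one we have

$$F_N(x)\ge1-\epsilon,\qquad v\cdot(x-b^*\mathbf 1)\le-G/4 .$$

### C. Risk of the Optimizer

On this event, any optimal SAA solution $\hat x$ satisfies $J_N(\hat x)\le J_N(x)$. By (14) and (15),

$$v\cdot(\hat x-b^*\mathbf 1)\le J(\hat x)-J(b^*\mathbf 1)\le-G/4+Ca^2+O_P(N^{-1/2}).$$

Since $a^2=O(N^{-2/3})=o(G)$, the right side is at most $-G/8$ with probability tending to one.

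The Gaussian distribution function $F$ is log-concave [17]. Its tangent inequality at $b^*\mathbf 1$ gives

$$F(\hat x)\le(1-\epsilon)\exp\Big(\frac{v\cdot(\hat x-b^*\mathbf 1)}{1-\epsilon}\Big)\le1-\epsilon-cG .$$

As $G\ge c\rho'$, the proposition follows. ∎

## REFERENCES

[1] Q. Wang, Y. Guan, and J. Wang, "A chance-constrained two-stage stochastic program for unit commitment with uncertain wind power output," *IEEE Trans. Power Syst.*, vol. 27, pp. 206–215, 2012.

[2] B. K. Pagnoncelli, S. Ahmed, and A. Shapiro, "Sample average approximation method for chance constrained programming: theory and applications," *J. Optim. Theory Appl.*, vol. 142, pp. 399–416, 2009.

[3] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, pp. 674–699, 2008.

[4] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, pp. 257–280, 2011.

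[5] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[6] B. Doerr, "A lower bound for the discrepancy of a random point set," *J. Complexity*, vol. 30, pp. 16–20, 2014.

[7] J. Kuelbs and J. Zinn, "Half-region depth for stochastic processes," arXiv:1401.5817.

[8] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio, "Sparsifying suprema of Gaussian processes," arXiv:2411.14664.

[9] Z. Zhou, H. Honnappa, and R. Pasupathy, "Sample average approximation over function spaces: statistical consistency and rate of convergence," in *Proc. Winter Simulation Conf.*, 2022.

[10] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, vol. 6, pp. 179–200, 1986.

[11] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, pp. 161–187, 1989.

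[12] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[13] V. Chernozhukov, D. Chetverikov, and K. Kato, "Detailed proof of Nazarov's inequality," arXiv:1711.10696.

[14] M. Sh. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, pp. 295–317, 1967.

[15] M. Ossiander, "A central limit theorem under metric entropy with $L_2$ bracketing," *Ann. Probab.*, vol. 15, pp. 897–919, 1987.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[17] A. Prékopa, *Stochastic Programming*. Kluwer, 1995.
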